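# A SHORT PROOF OF THE CONVERGENCE OF THE STABLE MONTE CARLO EM ALGORITHM FOR CURVED EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

Fort and Moulines (2003) studied the almost-sure convergence of a Monte Carlo EM algorithm for curved exponential families, stabilized by truncation on growing compact sets. We give a short, self-contained proof of their convergence theorem. A single lemma on the crossings of a likelihood level yields the stability of the algorithm and the limiting behavior of both the likelihood values and the parameters. We use their assumptions, together with a condition that their statement omits: every compact set of parameters must lie in some truncation set. A Gaussian example shows that the statement is false without it. When the parameter space is $\mathbb R^l$, no weaker condition on the truncation sets alone is sufficient.

*AMS 2000 subject classifications.* Primary 65C05; secondary 60J10.

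*Key words and phrases.* EM algorithm, Monte Carlo EM algorithm, Lyapunov function, random truncation.

**Introduction.** In a model with missing data $z\in\mathcal X$ and complete likelihood $h$, the maximum likelihood estimator maximizes

$$g(\theta):=\int_{\mathcal X}h(z;\theta)\,\mu(dz),\qquad \theta\in\Theta. \tag{1}$$

The expectation maximization (EM) algorithm [Dempster, Laird and Rubin (1977)] produces a sequence along which $g$ is nondecreasing, and its convergence theory rests on this monotonicity [Wu (1983)]. The Monte Carlo EM (MCEM) algorithm [Wei and Tanner (1990)] estimates the required expectations by simulation, so monotonicity is lost.

Fort and Moulines [(2003), Theorem 3] gave an almost-sure convergence theorem for a version of MCEM that restarts whenever it leaves the current truncation set. Their argument uses three deterministic propositions. Proposition 9 covers the stationary values of $g$ by finitely many intervals, confines the likelihood values to one of them and then shrinks the covering. Proposition 10 obtains compactness from recurrence, with two cases to distinguish. Proposition 11, whose proof is omitted as similar, shows that there are finitely many restarts. The hypotheses are then checked by uniform continuity and two conditional Borel–Cantelli arguments.

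A textbook treatment is given by Cappé, Moulines and Rydén [(2005), Chapter 11]. Neath (2013) reviews the theorem without proof. Lartigue, Durrleman and Allassonnière (2020) adapt it to deterministic approximations, relying on Propositions 9 and 11. We know of no earlier proof of the whole theorem that avoids this scheme.

The proof presented here rests on one observation: *if the algorithm attempts infinitely often to move from above a level $c>0$ of $g$ to below it, up to vanishing errors, then $c$ is the value of $g$ at a fixed point of EM.* Applied to one low level, this gives stability. Applied to each level between the lower and upper limits of the likelihood values, it gives convergence. The only probabilistic step is to note that a certain nonnegative series has finite expectation. No result from the works above is invoked.

The ingredients have classical sources. Passing to the limit along two consecutive iterates is the device of Zangwill (1969), applied to EM by Wu (1983). The use of a nonstationary level of a Lyapunov function as a barrier is familiar in nonmonotone optimization [Nurminskii (1972)] and in the theory of chain recurrence [Mischaikow, Smith and Thieme (1995); Benaïm (1999), Proposition 6.4]. Confinement to a level set is also the idea of Proposition 10 of Fort and Moulines (2003). Our contribution is to reduce all parts of the theorem to one lemma, and to identify the condition that the truncation sets must satisfy. Rates of convergence are not considered.

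Section 1 defines the algorithm, and Section 2 states the assumptions and the theorem. Section 3 discusses the truncation sets. Sections 4 and 5 contain the proofs.

**1. The stable Monte Carlo EM algorithm.** Let $\phi:\Theta\to\mathbb R$, $\psi:\Theta\to\mathbb R^q$ and $S:\mathcal X\to\mathcal S\subseteq\mathbb R^q$. We consider complete likelihoods of the form

$$h(z;\theta):=\exp L(S(z);\theta),\qquad L(s;\theta):=\phi(\theta)+\langle s;\psi(\theta)\rangle. \tag{2}$$

Write $\pi_\theta(dz):=h(z;\theta)\mu(dz)/g(\theta)$ and $\bar S(\theta):=\pi_\theta(S)$. If $\hat\theta(s)$ maximizes $L(s;\cdot)$, one EM iteration is the map $T:=\hat\theta\circ\bar S$.

The stable MCEM algorithm of Fort and Moulines (2003), which adapts the truncation of Chen, Guo and Gao (1988), requires Markov kernels $P_\theta$ with invariant distributions $\pi_\theta$, an initial distribution $\lambda$, positive integers $m_n$ and compact sets $\mathcal K_n$ such that

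$$\mathcal K_n\subseteq\mathcal K_{n+1},\qquad \bigcup_{n\ge0}\mathcal K_n=\Theta. \tag{3}$$

Start from $\theta_0\in\mathcal K_0$ and $p_0:=0$. At iteration $n$, conditionally on the past, draw a Markov chain $\{Z^n_j\}_{j\ge0}$ with kernel $P_{\theta_n}$ and initial distribution $\lambda$, and compute the candidate

$$\tilde\theta_n:=\hat\theta(\tilde S_n),\qquad \tilde S_n:=m_n^{-1}\sum_{j=1}^{m_n}S(Z_j^n). \tag{4}$$

Then set

$$(\theta_{n+1},p_{n+1}):=\begin{cases}(\tilde\theta_n,\ p_n)&\text{if }\tilde\theta_n\in\mathcal K_{p_n},\\ (\theta_0,\ p_n+1)&\text{otherwise.}\end{cases} \tag{5}$$

Thus $p_n$ is the number of restarts up to time $n$. As in the original formulation, $\bar S(\theta)$ and $\tilde S_n$ are understood to lie in $\mathcal S$, so that $T$ and the algorithm are defined.

**2. Convergence for a curved exponential family.**

2.1. *Model assumptions.* We keep the labels of Fort and Moulines (2003). Define

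$$\mathcal L:=\{\theta\in\Theta:\ T(\theta)=\theta\},\qquad \mathcal L_c:=\{\theta\in\mathcal L:\ g(\theta)=c\}. \tag{6}$$

M1. The sets $\Theta$ and $\mathcal X$ lie in $\mathbb R^l$ and $\mathbb R^d$, respectively, and the positive Borel measure $\mu$ on $\mathcal X$ is $\sigma$-finite.

M2. (a) The maps $\phi$ and $\psi$ are continuous, and $S$ is measurable.

(b) $S$ is integrable under every $\pi_\theta$, and $\bar S$ is continuous.

(c) The map $\hat\theta:\mathcal S\to\Theta$ is continuous, and $L(s;\hat\theta(s))\ge L(s;\theta)$ for all $s\in\mathcal S$ and $\theta\in\Theta$.

(d) The function $g:\Theta\to(0,\infty)$ is continuous, and $\{g\ge c\}$ is compact for each $c>0$.

M3. Either (a) $g(\mathcal L)$ is compact, or (a′) $g(\mathcal L\cap\mathcal K)$ is finite for each compact $\mathcal K\subseteq\Theta$.

EXAMPLE (Gaussian location). Let $\Theta=\mathcal X=\mathcal S=\mathbb R$, $\mu=\mathcal N(0,1/2)$, $S(z)=z$ and $L(s;\theta)=s\theta-\theta^2/2$. Then

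$$g(\theta)=e^{-\theta^2/4},\qquad \pi_\theta=\mathcal N(\theta/2,1/2),\qquad \hat\theta(s)=s.$$

Hence $T(\theta)=\theta/2$, $\mathcal L=\{0\}$ and M1–M3 hold.

2.2. *Monte Carlo approximation.* Under $\mathbb E_{\lambda,\theta}$, let $\{\Phi_k\}_{k\ge0}$ be a Markov chain with kernel $P_\theta$ and initial distribution $\lambda$.

M4. For some $p\ge2$ and every compact $\mathcal K\subseteq\Theta$,

$$C(\mathcal K):=\sup_{\theta\in\mathcal K}\ \sup_{m\ge1}\ m^{-p/2}\,\mathbb E_{\lambda,\theta}\Bigl|\sum_{k=1}^m\{S(\Phi_k)-\bar S(\theta)\}\Bigr|^p<\infty.$$

M5. For the same $p$, $\sum_n m_n^{-p/2}<\infty$.

2.3. *Almost-sure convergence.* The last condition concerns the truncation sets.

K. Each compact subset of $\Theta$ is contained in some $\mathcal K_n$.

A sequence is said to converge to a set if its distance to that set tends to zero. We write $\mathrm{Cl}$ for closure.

THEOREM 1. *Assume* M1–M5 *and* K, *and let $\{\theta_n\}$ be defined by* (3)–(5). *The following statements hold with probability one.*

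(i) (a) *$\lim_n p_n<\infty$, and $\{\theta_n\}$ stays in a compact subset of $\Theta$. In particular, $\limsup_n|\theta_n|<\infty$.*

(b) *$\{g(\theta_n)\}$ converges to a connected component of $g(\mathcal L)$. More precisely,*

$$\bigl[\liminf_n g(\theta_n),\ \limsup_n g(\theta_n)\bigr]\subseteq g\bigl(\mathcal L\cap\mathrm{Cl}(\{\theta_n\})\bigr). \tag{7}$$

(ii) *If $g(\mathcal L\cap\mathrm{Cl}(\{\theta_n\}))$ has empty interior, then $\{g(\theta_n)\}$ has a limit $g^*$ and $\{\theta_n\}$ converges to $\mathcal L_{g^*}$.*

*Without* K, *the sequence $\{\theta_n\}$ still stays in a compact subset of $\Theta$ almost surely, and* (i)(b) *and* (ii) *hold almost surely on the event $\{\lim_np_n<\infty\}$.*

REMARK 2. Statements (i) and (ii) contain all the conclusions of Theorem 3 of Fort and Moulines (2003). That paper also assumes that $S$ is continuous, that the M step has a unique maximizer, that the inclusions in (3) are strict and that $\sum_{k\ge1}|\lambda P_\theta^k(S)-\bar S(\theta)|$ is bounded on compact sets. None of these four conditions is needed here.

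**3. The choice of the truncation sets.** Condition K is not stated by Fort and Moulines (2003), although the sets in both of their examples satisfy it. It follows from (3) if each $\mathcal K_n$ lies in the interior of $\mathcal K_{n+1}$, as is often assumed for truncated stochastic approximation [see, e.g., Lelong (2008)]. It does not follow from (3) alone, and the theorem is false if it is omitted.

EXAMPLE [Gaussian location (continued)]. Use independent sampling, $P_\theta(z,\cdot)=\pi_\theta$, with $m_n=(n+1)^2$. Then M4 and M5 hold with $p=2$. Take $\theta_0=1$ and

$$\mathcal K_n:=\{0\}\cup\{\theta:\ (n+1)^{-1}\le|\theta|\le n+1\}.$$

Both (3) and the four conditions of Remark 2 hold. Each $\tilde\theta_n$ has a density, so almost surely no $\theta_n$ equals $0$. On the event $\{\lim_np_n<\infty\}$, the sequence $\{\theta_n\}$ is therefore almost surely bounded away from $0$, whereas by the last assertion of Theorem 1 it tends to $0$. This event must thus be null. Consequently, with probability one, $p_n\to\infty$ and $\theta_n=1$ infinitely often. Since $g(\mathcal L)=\{1\}$ and $g(1)<1$, statements (i)(a), (i)(b) and (ii) all fail.

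On $\mathbb R^l$, condition K is exactly what the truncation sets must satisfy for the theorem to hold for all models and samplers obeying M1–M5.

PROPOSITION 3. *Let $\Theta=\mathbb R^l$, and let the compact sets $\{\mathcal K_n\}$ satisfy* (3) *but not* K. *There exist a model, a sampler and a schedule satisfying* M1–M5 *for which $p_n=n$ for all $n$, whatever $\theta_0\in\mathcal K_0$.*

**4. Proof of Theorem 1.** The only information we need about the simulation is the following property of a trajectory: for every increasing sequence of indices $\{n_k\}$,

$$\theta_{n_k}\to\theta\in\Theta\quad\Longrightarrow\quad\tilde\theta_{n_k}\to T(\theta). \tag{8}$$

4.1. *Deterministic results.* Assume M1 and M2. The first lemma is the classical ascent property of EM, with its equality case.

LEMMA 4. *For all $\theta\in\Theta$, $g(T(\theta))\ge g(\theta)$. If equality holds, then $T(\theta)\in\mathcal L$.*

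PROOF. Let $R(z):=h(z;T(\theta))/h(z;\theta)$. Since $L$ is affine in $s$, M2(b) and M2(c) give $\pi_\theta(\log R)=L(\bar S(\theta);T(\theta))-L(\bar S(\theta);\theta)\ge0$. Therefore

$$\frac{g(T(\theta))}{g(\theta)}-1=\pi_\theta(R-1)\ge\pi_\theta(R-1-\log R)\ge0.$$

If $g(T(\theta))=g(\theta)$, then $R=1$ $\pi_\theta$-a.s., so $\pi_{T(\theta)}=\pi_\theta$. Hence $\bar S(T(\theta))=\bar S(\theta)$ and $T(T(\theta))=T(\theta)$. □

LEMMA 5. *Consider a trajectory satisfying* (8). *Let $c>0$, and let $\{n_k\}$ be an increasing sequence such that*

$$\liminf_k g(\theta_{n_k})\ \ge\ c\ \ge\ \limsup_k g(\tilde\theta_{n_k}). \tag{9}$$

*Then $\{\tilde\theta_{n_k}\}$ has a limit point in $\mathcal L_c$.*

PROOF. For large $k$, $\theta_{n_k}$ lies in the compact set $\{g\ge c/2\}$. Along a subsequence, $\theta_{n_k}\to\theta\in\Theta$, and $\tilde\theta_{n_k}\to T(\theta)$ by (8). By (9) and Lemma 4, $c\le g(\theta)\le g(T(\theta))\le c$. The equality case of Lemma 4 gives $T(\theta)\in\mathcal L_c$. □

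4.2. *Proof of the theorem.* We first show that (8) holds almost surely. Let $j\ge1$ be an integer. Conditioning each term on the past and applying M4 and M5, we obtain

$$\mathbb E\sum_n|\tilde S_n-\bar S(\theta_n)|^p\,\mathbb 1_{g(\theta_n)\ge1/j}\ \le\ C(\{g\ge1/j\})\sum_nm_n^{-p/2}<\infty.$$

Thus, outside one null set, the terms of the series on the left tend to zero for every $j$. Fix a trajectory outside this set for the rest of the proof. If $\theta_{n_k}\to\theta\in\Theta$, choose $j$ with $1/j<g(\theta)$. Then $g(\theta_{n_k})\ge1/j$ for large $k$, so $\tilde S_{n_k}-\bar S(\theta_{n_k})\to0$. The continuity of $\bar S$ and $\hat\theta$ now gives (8).

PROOF OF (i)(a). Choose $c\in(0,g(\theta_0)]$ outside $g(\mathcal L)$. This is possible because $g(\mathcal L)$ is a compact subset of $(0,\infty)$ under M3(a), and is countable under M3(a′) by (3). Since $\mathcal L_c$ is empty, Lemma 5 shows that $g(\theta_n)\ge c>g(\tilde\theta_n)$ for only finitely many $n$. Hence there is $N$ such that

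$$n\ge N\ \text{ and }\ g(\theta_n)\ge c\quad\Longrightarrow\quad g(\tilde\theta_n)\ge c. \tag{10}$$

If $p_\infty:=\lim_np_n$ is finite, then $\{\theta_n\}$ stays in $\mathcal K_{p_\infty}$. Suppose that $p_\infty=\infty$. Then $\theta_r=\theta_0$ for some $r\ge N$. Since $\theta_{n+1}\in\{\tilde\theta_n,\theta_0\}$ and $g(\theta_0)\ge c$, induction using (10) shows that $\theta_n$ and $\tilde\theta_n$ lie in the compact set $\{g\ge c\}$ for all $n\ge r$. So $\{\theta_n\}$ stays in a compact subset of $\Theta$ in this case too.

Under K, the second case is impossible. Indeed, we would have $\tilde\theta_n\in\{g\ge c\}\subseteq\mathcal K_{p_n}$ for all large $n$, and the restarts would cease. This is the only use of K. □

PROOF OF (i)(b). Assume $p_\infty<\infty$, so that $\theta_{n+1}=\tilde\theta_n$ for large $n$. Set $a:=\liminf_ng(\theta_n)$ and $b:=\limsup_ng(\theta_n)$. By compactness, $0<a\le b<\infty$. Let $c\in[a,b]$. For each $\varepsilon>0$, infinitely many $n$ satisfy

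$$g(\theta_n)>c-\varepsilon\quad\text{and}\quad g(\theta_{n+1})<c+\varepsilon. \tag{11}$$

Otherwise, for all large $n$, $g(\theta_n)>c-\varepsilon$ would imply $g(\theta_{n+1})\ge c+\varepsilon$. The premise holds for arbitrarily large $n$ because $c\le b$, so induction would give $a\ge c+\varepsilon$, which is false.

Taking $\varepsilon=1/k$ in (11) yields an increasing sequence $\{n_k\}$ satisfying (9). By Lemma 5, $\{\theta_n\}$ has a limit point in $\mathcal L_c$, which proves (7). Finally, $\{g(\theta_n)\}$ converges to the interval $[a,b]$, and this interval lies in one connected component of $g(\mathcal L)$. □

PROOF OF (ii). Assume again $p_\infty<\infty$. If the right-hand side of (7) has empty interior, then $a=b=:g^*$. Every increasing sequence $\{n_k\}$ then satisfies (9) with $c=g^*$. By Lemma 5, every subsequence of $\{\theta_{n+1}\}$ has a limit point in $\mathcal L_{g^*}$. The distance from $\theta_n$ to $\mathcal L_{g^*}$ therefore tends to zero. □

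**5. Proof of Proposition 3.** Since K fails, some compact set contains, for each $n$, a point $x_n\notin\mathcal K_n$. The sets $\mathcal K_n$ are nested, so this property is preserved when we pass to a subsequence and renumber it. We may thus assume that $|x_n-x|\le2^{-n}$ for some $x\in\mathbb R^l$. Put $u_0:=0$ and $u_k:=k(x_{k-1}-x)$ for $k\ge1$, so that $\sum_k|u_k|<\infty$.

Take $\mathcal X:=\{-1,0,1,\dots\}$, $\mu:=\delta_{-1}$, $\mathcal S:=\mathbb R^l$, $L(s;\theta):=\langle s;\theta\rangle-|\theta|^2/2$ and

$$S(-1):=S(0):=x,\qquad S(k):=x+u_k-u_{k-1},\quad k\ge1.$$

Then $\pi_\theta=\delta_{-1}$, $\bar S\equiv x$, $\hat\theta(s)=s$, $g(\theta)=\exp(\langle x;\theta\rangle-|\theta|^2/2)$ and $\mathcal L=\{x\}$. Hence M1–M3 hold.

Let $\lambda:=\delta_0$, and let $P_\theta$ fix $-1$ and send each $k\ge0$ to $k+1$. This kernel leaves $\pi_\theta$ invariant (M4 does not require irreducibility). We have $\Phi_k=k$ and $\sum_{k\ge1}|S(k)-x|<\infty$, so M4 holds with $p=4$, and M5 holds with $m_n:=n+1$. The continuity, uniqueness and bias conditions of Remark 2 are satisfied as well. The sum in (4) telescopes, giving

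$$\tilde\theta_n=\tilde S_n=x+\frac{u_{n+1}}{n+1}=x_n\notin\mathcal K_n.$$

By (5) and induction, $p_n=n$ for all $n$. □
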